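# Catch'Em Late: Locating All Diffusion Sources after the Whole Network Has Been Infected

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how long a diffusion remembers its sources. For the heterogeneous susceptible-infected-recovered (SIR) model on the Erdős–Rényi (ER) graph with $n$ nodes and mean degree $\mu$, Zhu, Chen and Ying located a bounded number of sources up to time $\frac23\frac{\log n}{\log\mu}$. For recovery probability $0$ or $1$, they also showed that localization is impossible once every node has been infected, at time about $\frac{\log n}{\log\mu}$. We prove that this barrier disappears for every recovery probability in between. An algorithm named Non-Backtracking Contrast (NBC) finds all $m$ sources exactly, whatever the time of the snapshot, provided that $m\,n^{o(1)}$ nodes are reported as still infected. It runs in near-linear time and is not given $m$, the time, or the individual model parameters. With recovery probability $r$ and up to $n^{1-\varepsilon}$ sources, localization has a sharp threshold at time $\frac{\log(n/m)}{\log(1/(1-r))}$. For bounded $m$, this is the extinction time of the epidemic. For homogeneous diffusion from polynomially many sources, we also find the exact second-order term of the threshold.

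## 1 Introduction

Diffusion source localization asks for the nodes that started an epidemic, a rumor or a malware outbreak, given the network and a later observation of node states. Investigations often begin late, so a basic question is how long the sources remain identifiable.

Most rigorous results since Shah and Zaman [2] concern trees. Zhu, Chen and Ying [1] gave the first guarantee for several sources on a network with cycles. Put $\kappa=\log n/\log\mu$. Their Optimal-Jordan-Cover (OJC) algorithm finds a known, bounded number of sources on the ER graph from a partial snapshot taken before time $(\frac23-\varepsilon)\kappa$. By time $(1+o(1))\kappa$ the network is *saturated*, meaning that every node has been infected. They showed that localization is then impossible in the susceptible-infected (SI) and independent cascade (IC) models.

It is natural to expect the same deadline for SIR, which interpolates between these two models. The true deadline is later by a factor of order $\log\mu$. We go beyond [1] in three directions.

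- *Late versus early snapshots.* After saturation the infected set has no center. However, nodes that were infected earlier are more likely to have recovered. This weak effect identifies every source.
- *Many sources versus few.* The number of sources is unknown and may be $n^{1-\varepsilon}$. The running time does not depend on it, whereas that of OJC is exponential in it.
- *Sparse versus dense reports.* The reporting probabilities are arbitrary. The guarantee depends only on the number of *active cases*, that is, nodes reported as infected and not yet recovered.

The main results hold for $C\log n\le\mu\le n^{o(1)}$.

1. NBC recovers the exact source set whenever the snapshot has at least $\exp(C'(\kappa+\log\mu))=n^{o(1)}$ active cases per source (Theorem 2). After saturation, no algorithm succeeds with fewer than one active case per source (Theorem 3).
2. With a common recovery probability $r\in(0,1)$, the sharp threshold for the observation time is (Corollary 1)
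$$t^*=\frac{\log(n/m)}{\log(1/(1-r))}.$$
3. The superpolylogarithmic number of cases per source is necessary in general. For homogeneous diffusion with infection probability $q<1$, polynomially many sources and moderate degrees, the critical number is $q^{-(1+o(1))k}$, where $k=\log(n/m)/\log\mu$. Above it, all sources are found efficiently. Below it, every algorithm has vanishing detection rate (Theorem 4).

### 1.1 Related Work

Rumor centrality [2] and Jordan centers [3, 5] were analyzed on trees, as was inference from the active nodes of an independent cascade [6]. On the ER graph, Zhu and Ying [4] treated one source under IC, and [1] treated several sources under SIR. Both guarantees end before saturation. Message-passing algorithms [7, 8, 9] apply to graphs with cycles and have been studied numerically and by methods of statistical physics. See [13] for a recent survey.

Shah et al. [10] argued from a mean-field approximation that saturation is a time horizon for every algorithm. Our results show that this fails in the slotted model of [1]. Two earlier observations point in our direction. Ansari et al. [11] found numerically that accuracy can rise again after this horizon in a metapopulation model. Mazzilli and Radicchi [12] remarked that a node still infected at a late time is unlikely to be close to the source. We know of no earlier proof that sources can be located after every node has been infected.

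Non-backtracking walks, and the exclusion of small subgraphs with two cycles, are borrowed from community detection [14, 15]. Our main estimate uses a cavity argument [16]. Requiring evidence from many neighbors echoes the candidate selection step of OJC.

## 2 Problem Formulation

Let $G$ be an ER graph on a set $V$ of $n$ nodes, with wiring probability $p=\mu/n$. An *arc* $uv$ is an edge directed from $u$ to $v$. A set $S$ of $m\ge1$ sources is infected at time $0$. In each slot after its infection, a node $u$ first infects each susceptible neighbor $v$ with probability $q_{uv}$ and then recovers with probability $r_u$. A recovered node takes no further part. At time $t$, each infected or recovered node $x$ reports its state with probability $\theta_x\in[0,1]$. The parameters, $S$ and $t$ may depend on $n$ and are fixed before $G$ is drawn.

We use the standard first-passage representation. Let $D_x$ and $\gamma_{uv}$ be geometric on $\{1,2,\dots\}$ with parameters $r_x$ and $q_{uv}$, and let $\xi_x$ be Bernoulli$(\theta_x)$, all independent. The *delay* of $uv$ is $\gamma_{uv}$ if $\gamma_{uv}\le D_u$, and $\infty$ otherwise. Write $\operatorname{del}(\omega)$ for the total delay of a walk $\omega$. The infection time $T_x$ is the least delay of a path from $S$ to $x$. The set of active cases is
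$$O=\{x:\ \xi_x=1,\ T_x\le t<T_x+D_x\}.$$
This is the model of [1]. OJC merges the reports "infected" and "recovered", and we keep them apart.

We assume throughout that, for constants $q,r_0>0$ and a sufficiently large $C_0=C_0(q,r_0)$:

- **(c1)** $q_{uv}\ge q$ and $r_0\le r_x\le1-r_0$ for all $u,v,x$;
- **(c2)** $C_0\log n\le\mu\le n^{o(1)}$.

Thus $\kappa\to\infty$ and $\kappa=o(\log n)$. "With high probability" (whp) means with probability tending to one. The *detection rate* of an estimate $\hat S$ with $m$ nodes is $|S\cap\hat S|/m$.

## 3 Algorithms

From now on, *walk* means non-backtracking walk: no step reverses the previous one. A *path* is a walk with distinct nodes. Let $N_\ell(x,W)$ count the walks of length $\ell$ from $x$ that end in $W$. Let $N_\ell(uv,W)$ count those whose first arc is $uv$, and put $N_\ell(X,W)=\sum_{x\in X}N_\ell(x,W)$.

**The Non-Backtracking Contrast (NBC) Algorithm.** The input is $G$, $\mu$, $O$ and a positive integer $d$. Put $\Lambda=\mu^d$, $h=5d$ and $L=\lceil\log n\rceil$.

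- **Step 1: Contrasts.** For every arc $uv$ and every $h\le\ell\le2\kappa$, compute
$$C_\ell(uv)=N_\ell(uv,O)-N_h(uv,V)\,\frac{N_{\ell-h}(V,O)}{n}.$$
- **Step 2: Scores.** Let $\sigma_\ell(u)$ be the $L$-th largest value of $\mu^{-\ell}|C_\ell(uv)|$ over the neighbors $v$ of $u$. Put $\sigma_\ell=\max_u\sigma_\ell(u)$.
- **Step 3: Depth selection.** Put $\hat a=\max\{\sigma_\ell:\mu^\ell\sigma_\ell\ge\Lambda\}$. Let $\ell^*$ be the largest $\ell$ with $\sigma_\ell\ge\Lambda^{-1/2}\hat a$.
- **Step 4: Output.** Return $\hat S=\{u:\sigma_{\ell^*}(u)\ge\Lambda^{-1/4}\sigma_{\ell^*}\}$.

If a step is undefined, NBC returns the empty set.

**Theorem 1.** *On a graph with $E$ edges, NBC uses $O(\kappa(n+E))$ arithmetic operations.*

*Proof.* We have $N_{\ell+1}(uv,W)=N_\ell(v,W)-N_\ell(vu,W)$ and $N_\ell(v,W)=\sum_xN_\ell(vx,W)$. So each length costs $O(n+E)$ operations for $W\in\{O,V\}$. Order statistics can be found in linear time. ∎

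## 4 Asymptotic Analysis of NBC

### 4.1 Asymptotic perfect detection on the ER random graph

**Theorem 2.** *Assume (c1), (c2) and $d\ge C_0(1+\kappa/\log\mu)$. For any source sets, reporting probabilities and observation times,*
$$\Pr\big(|O|\ge m\Lambda^{11}\ \text{and}\ \hat S\ne S\big)\to0 .$$
*For the smallest admissible $d$, we have $\Lambda=\exp(O(\kappa+\log\mu))=n^{o(1)}$.*

*Proof.* We may assume $m\Lambda^{11}\le n$, so $d\le\kappa/11$. We first fix notation.

- $X\lesssim Y$ means $X\le(\mu e^\kappa)^CY$ for large $n$, where $C$ depends only on $q$ and $r_0$. Since $\Lambda\ge(\mu e^\kappa)^{C_0}$, we can choose $C_0$ last so that each of the finitely many such factors below is at most $\Lambda^{1/100}$.
- Mark ordered pairs as *fast*, independently with probability exactly $q$, coupled so that a fast pair has $\gamma_{uv}=1$. The marks are independent of $G$, $\xi$ and $D$.
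- Put $\delta=\sqrt{20\log n/(q\mu)}\le\frac12$, $\Delta=(1+\delta)\mu$ and $\lambda=\lfloor(1-\delta)q\mu\rfloor$. Let $\bar\lambda$ be the largest number of arcs of delay one entering a node.
- Put $F=\lceil\log(n/m)/\log\lambda\rceil+4$ and $R=F-3d$. Then $F\le2\kappa$ and $n/m\le\mu^F\lesssim n/m$.
- Let $A=\{x:\xi_x=1,\ D_x>t-F\}$ and $a=|A|/n$. The set $A$ is independent of $G$ and $\gamma$.
- For $x\in A$, let $\chi_x(\tau)=\mathbf 1\{\tau\le t<\tau+D_x\}$. This indicates whether $x$ would be an active case if it were infected at time $\tau$. It is nondecreasing on $[0,t]$.
- Let $K$ be the first time by which at least $n/2$ nodes have been infected. The *horizon* is $H=\min(t,K)$.
- The *pivotal sets* are $P_i=\{x\in A:\chi_x(\tau)\ne\chi_x(T_x)\text{ for some } i\le\tau<T_x\}$. Put $\pi=|P_H|/|A|$ and $\pi'=|P_{H-1}|/|A|$.
- An arc $uv$ is *$(W,i)$-clean* if every walk of length at most $i$ that begins with $uv$ is a path and avoids $W$ after its first node. *Clean* means $(S,10d)$-clean.
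- A walk is *ambiguous* if its ends are joined by a path of length at most $R$ other than the walk itself.

We use four events.

**$E_1$: Degrees and saturation.** Every node has degree at most $\Delta$, at least $\lambda+1$ fast incoming arcs, and at least $\lambda+1$ fast outgoing arcs. Also $T_x<F$ for all $x$. In particular, $O=\{x\in A:\chi_x(T_x)=1\}$.

**$E_2$: The last infections.** All $x$ have $T_x\le K+1$. For a constant $c>0$ and each $1\le i\le\min(t,F)$, at least $c\,r_0^{F-i}|A|$ nodes of $A$ have $D_x=t-i+1$ and $T_x\ge K$.

**$E_3$: Walk counts.** Fewer than $L$ arcs leaving any node are unclean. For all $x$ and $j\le2\kappa$, and for $W$ equal to $A$ or a single node,
$$N_j(x,W)\lesssim1+\mu^j|W|/n.\tag{1}$$
For $j\le2\kappa$, the number of ambiguous walks of length $j$ ending in $A$ is $\lesssim|A|\mu^j/\Lambda^3$.

**$E_4$: Contrasts.** Let $uv$ be clean, let $H-1\le\ell\le2\kappa$, and put $\iota=\mathbf 1\{u\notin S\}$. Up to an additive error $\lesssim a\mu^\ell/\Lambda$:

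- (a) $N_\ell(uv,A)\le a\Delta^\ell$.
- (b) If $\ell+\iota>H$, then $C_\ell(uv)=0$.
- (c) If $\ell+\iota=H$, then $|C_\ell(uv)|\le a\pi\Delta^h\bar\lambda^{\ell-h}$.
- (d) If $u\in S$ and $uv$ is fast, then $|C_H(uv)|\ge a\pi\lambda^{H-1}$ and
$$|C_{H-1}(uv)|\ge a(\pi'-\pi)\lambda^{H-2}-a\pi\Delta^H\mathbf 1\{t\le K\}.$$

Appendices A–C show that the probability that $|O|\ge m\Lambda^{11}$ and one of these events fails tends to zero.

We record two consequences of $E_1,E_2,E_3$ and $|O|\ge m\Lambda^{11}$. Every active case is within distance $H+1$ of $S$, so (1) gives $|O|\lesssim m(1+a\mu^H)$. Hence
$$a\mu^H\ge\Lambda^{10},\qquad 10d\le H<F.\tag{2}$$
Next, a node of $A$ with $D_x=t-H+1$ has $\chi_x(H-1)\ne\chi_x(H)$. It therefore lies in $P_{H-1}$ if $T_x\ge H$. By $E_2$,
$$\pi'\ge c\,r_0^{F-H}\gtrsim1.\tag{3}$$

Now assume $E_4$ too. Each node has fewer than $L$ unclean arcs, and each source has at least $\lambda-L\ge L$ fast clean arcs. So the bounds in $E_4$ pass to the scores. Write $s_\ell(u)=\sigma_\ell(u)/a$ and $s_\ell=\sigma_\ell/a$. For some $1\le\Gamma\lesssim1$,
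$$
\begin{aligned}
&s_\ell(u)\le\Gamma/\Lambda&&\text{if }\ell+\iota>H,\\
&s_\ell(u)\le\Gamma\pi+\Gamma/\Lambda&&\text{if }\ell+\iota=H,\\
&s_H(u)\ge\pi/\Gamma-\Gamma/\Lambda,\quad s_{H-1}(u)\ge1/\Gamma-\Gamma\pi-\Gamma/\Lambda&&\text{if }u\in S.
\end{aligned}\tag{4}
$$

By (1), $\mu^\ell\sigma_\ell\lesssim1+a\mu^\ell$ for every $\ell$. This gives $\hat a\lesssim a$ and, with (2), $s_{H-1}\lesssim1$. Comparing $\pi$ with $1/(2\Gamma^2)$ in the last line of (4) shows that $\max(s_{H-1},s_H)\gtrsim1$. By (2), it follows that $\hat a\gtrsim a$. So one of $H-1$ and $H$ qualifies in Step 3, and by the first line of (4) no larger $\ell$ does. There are two cases.

- If $\ell^*=H$, then $s_H\gtrsim\Lambda^{-1/2}$. By (4), $\pi\gtrsim\Lambda^{-1/2}$ and $s_H\lesssim\pi$. Every source has $s_H(u)\gtrsim\pi\gtrsim s_H$. Every other node has $s_H(u)\lesssim\Lambda^{-1}\lesssim\Lambda^{-1/2}s_H$.
- If $\ell^*=H-1$, then $s_H\lesssim\Lambda^{-1/2}$, so $\pi\lesssim\Lambda^{-1/2}$. Every source has $s_{H-1}(u)\gtrsim1\gtrsim s_{H-1}$. Every other node has $s_{H-1}(u)\lesssim\Lambda^{-1/2}\lesssim\Lambda^{-1/2}s_{H-1}$.

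In both cases Step 4 returns exactly $S$. ∎

The mechanism is as follows. A walk of length $\ell$ can deliver the infection at time $\ell$ only if it starts at a source. A delivery after the horizon changes no report. So at the last depth that shows a contrast, the sources stand out. Before saturation their walks reach too many active cases, and after saturation they reach too few. Other nodes can show a large contrast along an arc that points toward a source or a short cycle, and Step 2 discards these few arcs. The bounds on $r_x$ in (c1) enter through (3): they make the reports sensitive to a one-slot change in infection time.

### 4.2 Impossibility results

**Theorem 3.** *Let $S$ be a uniformly random set of $m\le n/\mu^2$ nodes, and let $t\ge2\kappa$. Every estimator based on $G$, the snapshot and all the parameters satisfies $\Pr(|O|<m\text{ and }\hat S=S)\to0$.*

*Proof.* Whp all nodes have been infected by time $t$ (Appendix A). The snapshot is then determined by $\xi$ and $O$. Condition on $G$, $\xi$ and the randomness of the estimator, which are independent of $S$. The sets $O$ with $|O|<m$ produce at most $\sum_{i<m}\binom ni=O(m/n)\binom nm$ outputs, and $S$ is among them with probability $O(m/n)$. ∎

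**Corollary 1.** *Fix $\varepsilon,\theta>0$ and $r\in(0,1)$. Let $r_x=r$ and $\theta_x\ge\theta$ for all $x$, and let $m\le n^{1-\varepsilon}$.*

1. *If $\varepsilon\kappa\le t\le(1-\varepsilon)t^*$, then NBC with the smallest admissible $d$ returns $S$ whp.*
2. *If $t\ge(1+\varepsilon)t^*$ and $S$ is uniformly random, then every estimator fails whp.*

*Proof.* A node infected by time $t$ is an active case if $\xi_x=1$ and $D_x>t$. If $\varepsilon\kappa\le t\le2\kappa$, Appendix A shows that whp at least $mn^{\varepsilon/2}$ nodes are reached along fast arcs by time $t$. Each satisfies the condition independently with probability $n^{-o(1)}$. If $2\kappa\le t\le(1-\varepsilon)t^*$, whp all nodes are reached, and the expected number satisfying the condition is at least $\theta mn^{\varepsilon^2}$. In both cases the Chernoff bound gives $|O|\ge m\Lambda^{11}$ whp, and Theorem 2 applies.

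If $t\ge(1+\varepsilon)t^*$, then $\mathbb E|A|\le n(1-r)^{t-2\kappa}=o(m)$. Since $O\subseteq A$ whp, Theorem 3 applies. ∎

### 4.3 The threshold to second order

Recall that $k=\log(n/m)/\log\mu$, and put
$$\nu=\frac nm(1-r)^{t-k},\qquad t_c=t^*+k\left(1-\frac{\log q}{\log(1-r)}\right).$$
Here $\nu$ is roughly the number of active cases per source, and $\nu=q^{-k}$ at $t=t_c$.

**Theorem 4.** *Fix $\varepsilon>0$, $q,r\in(0,1)$ and $\theta\in(0,1]$, and let $q_{uv}=q$, $r_x=r$ and $\theta_x=\theta$ throughout the network. Suppose that $n^\varepsilon\le m\le n^{1-\varepsilon}$, $\mu/\log n\to\infty$ and $\log\mu=o(\sqrt{\log n})$.*

1. *If $2\kappa\le t\le t_c-\varepsilon k$, an algorithm that knows $m,t,q,r$ and has the complexity of NBC returns $S$ whp.*
2. *If $t\ge t_c+\varepsilon k$ and $S$ is uniformly random, the expected detection rate of every estimator tends to zero.*

*Proof.* Take the smallest admissible $d$. Now $\log\mu=o(\kappa)$, $d=o(\kappa)$, $\delta\to0$ and $k\ge\varepsilon\kappa$. Write $X\doteq Y$ for $X=Ye^{o(\kappa)}$. For a constant $\varepsilon'\in(0,1]$, we have $\nu\ge q^{-k}e^{\varepsilon'\kappa}$ in part 1 and $\nu\le q^{-k}e^{-\varepsilon'\kappa}$ in part 2. Whp,
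$$\mu^K\doteq\mu^F\doteq(n/m)\,q^{-k},\qquad K,F=k+o(\kappa).\tag{5}$$
The statement for $F$ follows from its definition, and $K<F$ whp. For the lower bound on $K$, a given path of length $i$ has delay at most $\tau$ with probability at most $\binom\tau iq^i$. So at most $m(1+q\mu)^\tau$ nodes are infected by time $\tau$ in expectation. Markov's inequality gives $(1+q\mu)^K>n/(m\mu)$ whp.

*Part 1.* Let $O^0$ be the set of active cases at time $t_0=\lceil2\kappa\rceil$, with contrasts $C^0_\ell$. Whp $|O^0|=n^{1-o(1)}$, so $E_1,\dots,E_4$ hold at time $t_0$, with $H=K<t_0$. In this part, $a,\pi,\pi'$ refer to time $t_0$.

Given $G$, $\xi$ and the saturated history up to $t_0$, the set $O$ keeps each node of $O^0$ independently with probability $\beta=(1-r)^{t-t_0}$. Since $\beta a\doteq(1-r)^{t-k}$, equation (5) gives
$$\beta a\mu^\ell\doteq\nu q^{-k},\qquad\beta a(q\mu)^\ell\doteq\nu\qquad(K-1\le\ell\le F).$$

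Write $C_\ell(uv)=\sum_{x\in O}c_x$, where $c_x=N_\ell(uv,x)-N_h(uv,V)N_{\ell-h}(V,x)/n$. Lemma 2 in Appendix D gives $|c_x|\le e^{o(\kappa)}$. For clean arcs, $E_4$(a) gives $\sum_{x\in O^0}|c_x|\le3a\Delta^\ell$. By Bernstein's inequality and a union bound, whp all clean arcs and all $K-1\le\ell\le F$ satisfy
$$|C_\ell(uv)-\beta C^0_\ell(uv)|\le e^{o(\kappa)}\Big(1+\sqrt{\nu q^{-k}}\Big)\le\nu e^{-\varepsilon'\kappa/2+o(\kappa)}.$$
The error in $E_4$, multiplied by $\beta$, is $\lesssim\nu/\Lambda$ and hence at most $\nu e^{-\kappa}$.

The arcs of delay one are now exactly the fast arcs, so $\bar\lambda\le(1+\delta)q\mu$ whp. Also $\pi'\doteq1$ by (3) and (5). Put $\eta=e^{-\varepsilon'\kappa/3}$ and $\rho_\ell(u)=\mu^\ell\sigma_\ell(u)/\nu$. Since $h=o(\kappa)$, for $\ell\le F$ we obtain
$$
\begin{aligned}
&\rho_\ell(u)\le\eta&&\text{if }\ell+\iota>K,\\
&\rho_\ell(u)\le\pi e^{o(\kappa)}+\eta&&\text{if }\ell+\iota=K,\\
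&\rho_K(u)\ge\pi e^{-o(\kappa)}-\eta,\quad\rho_{K-1}(u)\ge(\pi'-\pi)e^{-o(\kappa)}-\eta&&\text{if }u\in S.
\end{aligned}
$$

Replace Steps 3 and 4 as follows. Take the largest $\ell\le F$ with $\rho_\ell:=\max_u\rho_\ell(u)\ge\eta^{1/2}$, and return the nodes with $\rho_\ell(u)\ge\eta^{1/4}\min(1,\rho_\ell)$.

No $\ell>K$ qualifies. If $K$ qualifies, every source has $\rho_K(u)\doteq\pi\doteq\rho_K$, while other nodes score at most $\eta$. Otherwise $\pi\le\eta^{1/2}e^{o(\kappa)}$. Then $K-1$ qualifies, every source scores at least $e^{-o(\kappa)}$, and other nodes score at most $\eta^{1/2}e^{o(\kappa)}$. In both cases the output is $S$.

*Part 2.* Fix a set $S_0$ of $m-1$ nodes and a node $z\notin S_0$. We show that the joint laws of graph and snapshot under $S_0$ and under $S_0\cup\{z\}$ have total variation distance $o(1)$. Averaging over $S_0$ and $z$ then bounds the expected detection rate, which equals $\Pr(z\in\hat S)$, by $m/(n-m+1)+o(1)$.

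Define $F$ and $A$ with $m-1$ in place of $m$, and note that $t\ge2F$. Under either source set, whp all nodes are infected before time $F$. It therefore suffices to compare the laws of $(G,\xi,O\cap A)$. Each node belongs to $A$ independently with probability $\bar a=\theta(1-r)^{t-F}$. Let $\mathcal P$ be the set of paths of length at most $F$ from $z$ to $A$. Then
$$\mathbb E|\mathcal P|\le2\bar a\mu^F\le q^{-2k}e^{-\varepsilon'\kappa+o(\kappa)}\lesssim1.\tag{6}$$

First-moment bounds give the following whp.

- *Every path in $\mathcal P$ is longer than $F-d$.* The expected number of exceptions is $\lesssim\bar a\mu^{F-d}\lesssim1/\Lambda$.
- *Two paths in $\mathcal P$ meet only in a common initial segment of length less than $d$.* Otherwise one of them has either a detour of length at most $F$ between two of its nodes, or a branch of length at most $F-d$ to another node of $A$. The expected numbers are $\lesssim\mu^F/n\lesssim1/m$ and $\lesssim1/\Lambda$.
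- *No node of a path in $\mathcal P$ is within distance $F-d$ of $S_0$.* Cutting a connection at its first contact with the path bounds the expected number by $\lesssim m\mu^{F-d}/n\lesssim1/\Lambda$.

Call arcs number $d+1,\dots,F-2d$ of a path in $\mathcal P$ its *middle*. No other path in $\mathcal P$ uses them. Their nodes are at distance more than $d$ from $A$ and more than $F-d$ from $S_0$. So no path of length at most $F$ from $S_0$ to $A$ uses a middle arc.

Condition on $G$, $\xi$, $A$, all $\min(D_x,F)$, and all $\gamma$ outside the middles. These data have the same law under both source sets. Whp they determine the infection times $T^0_x<F$ from $S_0$ for all $x\in A$. By memorylessness, under $S_0$ the nodes $x\in A$ are active independently with probabilities $\psi_x=(1-r)^{F-T^0_x}\le1-r$.

Adding $z$ can only advance the infection of the endpoints of paths in $\mathcal P$. It does so independently for different endpoints, each with probability at most $\alpha=\binom F{3d}q^{F-3d}\doteq q^k$. The indicators thus stay independent, and at most $|\mathcal P|$ of their means change, to values in $[(1-\alpha)\psi_x,\psi_x]$. Each change contributes at most $\alpha^2\psi_x/(1-\psi_x)\le\alpha^2/r$ to the Kullback–Leibler divergence. By (6), $|\mathcal P|\alpha^2\to0$ in probability. Pinsker's inequality completes the proof. ∎

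The critical value has a simple interpretation. One source shifts the number of active cases by about $\nu$. Its neighborhood of depth $K$ contains about $\nu q^{-k}$ active cases. The shift exceeds the sampling noise $\sqrt{\nu q^{-k}}$ exactly when $\nu>q^{-k}$.

## 5 Conclusions

For SIR diffusion on the ER graph, the deadline for locating the sources is set by the recovery process and falls far beyond saturation. NBC attains it to first order in near-linear time, with an unknown number of sources and unknown heterogeneous parameters. In the setting of Theorem 4, the efficient and information-theoretic thresholds also agree to second order.

The results are asymptotic, and the constants have not been optimized. Theorem 2 does not cover the earliest snapshots, which have few cases per source. Bounded degrees, vanishing infection probabilities, and the second-order term for bounded $m$ remain open.

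# Appendices

## A Proof of $E_1$ and $E_2$

**Event $E_1$.** This part needs only $m\le n/\mu^2$. The degree bounds follow from the Chernoff bound, since $\delta^2q\mu=20\log n$.

Grow disjoint generations from $S$ along fast arcs. Suppose the current generation has $s\le n/\mu^2$ nodes and at most $3n/\mu^2$ nodes have been used. The number of unused nodes that it reaches is binomial with mean at least $(1-1/\mu)q\mu s$. So it is at least $\lambda s$ with probability at least $1-n^{-5}$. Keep $\min(\lambda s,\lfloor n/\mu^2\rfloor)$ of these nodes as the next generation.

After at most $F-4$ steps, a generation has $\lfloor n/\mu^2\rfloor$ nodes. Whp the next two steps provide generations of sizes $\lceil qn/(3\mu)\rceil$ and $\lceil q^2n/8\rceil$. A third step misses any given remaining node with probability at most $e^{-q^3\mu/8}\le n^{-2}$. Thus whp $T_x<F$ for all $x$.

**Conditioning on $\xi$ and $D$.** For $1\le i\le\min(t,F)$, let $A_i=\{x\in A:D_x=t-i+1\}$. By (c1), $\Pr(x\in A_i)\ge r_0^{F-i+1}\Pr(x\in A)$. If $\mathbb E|A|\le\Lambda^{10}$, then whp $|O|\le|A|<\Lambda^{11}$ and there is nothing to prove. Otherwise the Chernoff bound gives $|A_i|\ge r_0^{F-i+1}|A|/4$ for all $i$ whp. In the rest of Appendices A–C, we condition on values of $\xi$ and $D$ for which these bounds hold and $|A|\ge m\Lambda^{11}$.

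**Event $E_2$.** For $x\notin S$, run the diffusion in $G-x$ until at least $n/2$ nodes have been infected. If this happens, the probability that none of them has a fast arc to $x$ is at most $e^{-q\mu/2}\le n^{-2}$. If $T_x>K$, this diffusion agrees with the true one up to time $K$. So whp $T_x\le K+1$ for all $x$.

Put $b=\lceil4n/(q\mu)\rceil$. Whp every set of $b$ nodes, together with the heads of its fast arcs, contains at least $n/2$ nodes. Indeed, the failure probability is at most $4^n(1-pq)^{bn/2}\le4^ne^{-2n}$.

Process the first $b$ nodes in order of infection time, exposing the edges and delays at each as in Dijkstra's algorithm. Call a node outside $S$ *untouched* if it has no processed neighbor. In each step, each untouched node stays untouched independently with probability $1-p$. So the number of untouched nodes of $A_i$ dominates a binomial with $|A_i|-m\ge|A_i|/2$ trials and success probability $(1-p)^b\ge e^{-5/q}$. Whp it is at least $e^{-5/q}|A_i|/4$ for every $i$.

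Let $\tau$ be the infection time of the last processed node. The expansion property gives $K\le\tau+1$, and untouched nodes have $T_x\ge\tau+1$. This proves $E_2$. ∎

## B Proof of $E_3$

**Lemma 1.** *Whp the following holds for $W$ equal to $S$, $A$ or a single node, and for every $i\ge1$ with $\zeta:=|W|\Delta^{i+5}/n<1$. At most $10\log n/\log(1/\zeta)$ arcs leaving any node fail to be $(W,i)$-clean.*

*Proof.* Let $Z_i(G)$ be the set of nodes that start a walk of length at most $i$ which is not a path. Counting walks up to their first repeated node gives $\mathbb E|Z_i(G)|\le\sum_{j\le i}j\mu^j$. So whp $|Z_i(G)|\le\Delta^{i+3}$ for all $i\le\kappa$.

Fix $u$, $W$ and $i$. Condition on a graph $G-u$ that satisfies this bound and has degrees at most $\Delta$, and on the degree of $u$, also at most $\Delta$. List the neighbors of $u$ in random order. They form a uniform sequence of distinct nodes.

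If $uv$ is not $(W,i)$-clean, consider a shortest offending walk. It shows that either $v\in Z_i(G-u)$, or $v$ is within distance $i$ in $G-u$ of $W\setminus\{u\}$ or of another neighbor of $u$. Call $v$ *forward bad* if this holds using only earlier neighbors, and *backward bad* if it holds using only later ones.

Given the earlier neighbors, at most $\Delta^{i+3}+2(|W|+\Delta)\Delta^i$ choices of $v$ are forward bad. Their probability is at most $\zeta/\Delta$. So at least $s$ neighbors are forward bad with probability at most $\zeta^s$. The same holds for backward bad neighbors. Take $s=\lceil5\log n/\log(1/\zeta)\rceil$ and a union bound over $u,W,i$. ∎

For $W=S$ and $i=10d$ we have $\zeta\lesssim1/\Lambda$, so $\zeta\le\mu^{-10}$. Hence at most $\kappa<L$ arcs leaving a node are unclean.

To prove (1), let $i_W$ be the largest integer with $|W|\Delta^{i_W+6}\le n$. Consider a walk that must end in $W$ and has $i\le i_W$ steps left. Its next arc is not $(W,i)$-clean, so there are at most $10\kappa/(i_W-i+1)$ choices for it. The product of these bounds is at most $\max_s(10\kappa)^s/s!\le e^{10\kappa}$. The earlier steps contribute at most $\max(1,\Delta^{j-i_W})\le1+\Delta^{j+7}|W|/n$ choices. This proves (1).

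Finally, read an ambiguous walk from its end in $A$. The expected number of initial segments that first repeat a node at step $i$ is at most $|A|i\mu^i/n$, and on $E_1$ each has at most $\Delta^{j-i}$ extensions. If the walk is a path, the competing path contains a detour of length at most $R$ between two of its nodes, with new edges and new inner nodes. The expected number of paths with such a detour is at most $|A|\mu^j(j+1)^2\cdot2\mu^R/n$. Since $\mu^R/n\lesssim\Lambda^{-3}$, Markov's inequality with a factor $\mu^2$ gives the required bound for all $j\le2\kappa$. ∎

## C Proof of $E_4$

We split the walks that begin with a clean arc into blocks. Each block is large enough for concentration, yet small enough that deleting it barely changes the diffusion.

Put $j=\ell-h$ and $M=a\mu^j$. By (2), only values of $j$ with $M\ge\Lambda^4$ matter. Call a quantity *negligible* if its absolute value is $\lesssim\Lambda M$. Since $a\mu^R\ge1$ and $\mu^R/n\lesssim\Lambda^{-3}$, inequality (1) implies:
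$$\text{every ball of radius }R\text{ contains}\lesssim|A|/\Lambda^3\text{ nodes of }A.\tag{7}$$

### C.1 Sampling the boundary of a block

For distinct nodes $w,z$, define the *block* $(w,z)$ as follows. In $G-w$, let $U$ be the ball of radius $2d-1$ around $z$, and let $Y$ be the set of nodes at distance exactly $2d$. Let $Y^f\subseteq Y$ consist of the nodes reached from $z$ by $2d$ fast arcs in $G-w$. On $E_1$, $|U|,|Y|\le\Delta^{2d}\lesssim\Lambda^2$. Put $G'=G-U$.

Condition on $U$ and on all edges and arc variables inside $U$ and inside $V\setminus U$. The edges from the last layer of $U$ to $V\setminus(U\cup\{w\})$ are still unexposed, and so are their marks. Hence each of $Y$ and $Y^f$, given its size, is a uniform subset of $V\setminus(U\cup\{w\})$.

List $Y$ in random order as $y_1,\dots,y_s$. Let $\varphi_i:V\setminus U\to[0,M_+]$, with $M_+\lesssim M$, depend only on the conditioning and on $y_1,\dots,y_{i-1}$. When $s,|U|\le\Delta^{2d}$, Azuma's inequality gives
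$$\Big|\sum_i\varphi_i(y_i)-\frac1n\sum_i\sum_y\varphi_i(y)\Big|\le M_+\Big(\sqrt s\log n+O(\Delta^{4d}/n)\Big)\lesssim\Lambda M,\tag{8}$$
except with probability $2e^{-(\log n)^2/2}$. The same holds for the reversed order and for $Y^f$.

Every function used below counts some of the walks of length $j$ in $G'$ from $y$ to $A$. So (1) supplies the bound $M_+$. (Set the function to zero if $G'$ violates that bound.) We use $O(F^2)$ choices of functions for each $(w,z,j)$, so whp (8) holds for all of them simultaneously. The rest of the proof is deterministic, given this event, $E_1,E_2,E_3$ and (2).

### C.2 Blocks below a clean arc

Fix a clean arc $uv$. Each walk of length $3d$ beginning with $uv$ ends with an arc $wz$ and so defines a block. There are $\lesssim\Lambda^3$ such blocks. By cleanness, $U\cap S=\emptyset$, and the continuations of the walk by $2d$ steps correspond bijectively to $Y$. Thus $C_\ell(uv)$ is the sum over the blocks of
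$$\#\{\text{continuations of length }j\text{ from }Y\text{ ending in }O\}-|Y|\,N_j(V,O)/n.\tag{9}$$
A negligible error in every block gives a total error $\lesssim\Lambda^4M=a\mu^\ell/\Lambda$, as $E_4$ allows.

Suppose that $x$ ends a walk of length $i\le5d$ beginning with $uv$. Any path of length at most $5d$ from $x$ to $S$ must begin by retracing this whole walk. Otherwise, joining the two and cancelling backtracks would contradict cleanness. Hence $T_x\ge i+\iota$. In particular,
$$T_w\ge3d-1,\qquad T_y\ge h+\iota\quad(y\in Y).\tag{10}$$

For $x\notin U$, let $T'_x$ be the minimum of $F$ and the infection time of $x$ in $G'$. Then $T_x\le T'_x$. If the inequality is strict, an optimal path to $x$ passes through $U$ and leaves it for the last time at some $y'\in Y\cup\{w\}$. By (10) and $T_x<F$,
$$T_x=T_{y'}+\operatorname{del}(\omega')\ \text{ for a path }\omega'\text{ in }G'\text{ from }y'\text{ to }x\text{ of length at most }R.\tag{11}$$
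So by (7), only $\lesssim|A|/\Lambda$ nodes of $A$ lie in $U$ or have $T_x\ne T'_x$.

The *type* of $x\in A$ consists of $T_x$ and the restriction of $\chi_x$ to $\{0,\dots,F\}$. Its *cavity type* uses $T'_x$ instead. There are $O(F^2)$ types. For a set of types, let $X\subseteq A$ be the nodes with those types and $X'\subseteq A\setminus U$ the nodes with those cavity types. The sets $A$, $O$ and $P_i$ are all defined by types.

Apply (8) to each cavity type and add. Writing $N'$ for counts in $G'$, we get $N'_j(Y,X')=|Y|N'_j(V\setminus U,X')/n$ up to a negligible error. The counts $N'_j(V\setminus U,X')$ and $N_j(V,X)$ differ only through walks that meet $U$ or end at a node of $A$ with $T_x\ne T'_x$. There are $\lesssim\mu^j(\Lambda^2+|A|/\Lambda)\lesssim\mu^j|A|/\Lambda$ of these. Therefore
$$N'_j(Y,X')=|Y|\,N_j(V,X)/n+\text{negligible}.\tag{12}$$
The same proof gives (12) when both sides count only walks whose arcs all have delay one. It also gives (12) for fast walks, with $Y^f$ in place of $Y$.

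### C.3 Discarding exceptional walks

Among the continuations of length $j$ from nodes $y\in Y$ that end in $A$, we discard four negligible families.

1. *Walks that return to $U$.* Suppose the first return is at step $i+1$, so step $i$ ends in $Y\cup\{w\}$. Continuing inside $U$ toward $z$ gives a walk from $uv$ of length at most $7d+i$ that repeats a node. Thus $i>3d$. By (1), the number of these walks is
$$\lesssim\Lambda^4\sum_{3d<i<j}\Big(1+\frac{\mu^i}n\Big)(1+a\mu^{j-i})\lesssim\Lambda^4M\Big(\frac1M+\frac1{|A|}+\frac1{\Lambda^3}\Big)\lesssim\Lambda M.$$
The continuations that remain are exactly the walks in $G'$ from $Y$ to $A$.

2. *Walks from $y$ that end within distance $R$ in $G'$ of $(Y\cup\{w\})\setminus\{y\}$.* Let $\varphi_i(y)$ count the walks from $y$ to nodes of $A$ within distance $R$ of $\{w,y_1,\dots,y_{i-1}\}$. By (7), $\frac1n\sum_y\varphi_i(y)\lesssim M/\Lambda$. Apply (8) in both orders.

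3. *Walks that are ambiguous in $G'$.* By $E_3$, their average number per starting node is $\lesssim M/\Lambda^3$. Apply (8).

4. *Walks that end at a node whose cavity type is not the type of any node of $A$.* Apply (12) to these types, for which $X=\emptyset$.

The bound on family 1, together with (12) for $X=A$, proves $E_4$(a).

For a remaining walk $\omega$ from $y$ to $x$, put $\tau_\omega=T_y+\operatorname{del}(\omega)$. We always have $T_x\le\tau_\omega$. If $T_x<T'_x$, then the removal of families 2 and 3 forces $y'=y$ and $\omega'=\omega$ in (11). Hence $T_x=\min(T'_x,\tau_\omega)$. By (12) for $X=O$, expression (9) equals, up to a negligible error,
$$\sum_{\text{remaining }\omega}f(\omega),\qquad f(\omega)=\chi_x\big(\min(T'_x,\tau_\omega)\big)-\chi_x(T'_x).$$
By (10), $\tau_\omega\ge\ell+\iota$. Equality requires every arc of $\omega$ to have delay one. Equality holds if $u\in S$ and the whole walk from $u$ is fast.

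### C.4 Signs

The pivotal sets have three properties.

- $P_{H+1}=\emptyset$. If $H=K$, this follows from $T_x\le K+1$. If $H=t$, it holds because $\chi_x$ vanishes after $t$.
- On $P_H$, the difference $\chi_x(H)-\chi_x(T_x)$ is always $+1$ if $t\le K$, and always $-1$ if $t>K$. In the first case $T_x>t$, so $\chi_x(T_x)=0$. In the second, $T_x\le t$ and $\chi_x$ is nondecreasing on $[0,t]$.
- On $P_{H-1}\setminus P_H$, we have $\chi_x(T_x)=\chi_x(H)$. So monotonicity gives $\chi_x(H-1)-\chi_x(T_x)=-1$.

These properties, and the bound $T_x\le K+1$, depend only on the type of $x$. Since family 4 was removed, they hold with $T'_x$ and the cavity sets $P'_i$ at the ends of all remaining walks.

If $\ell+\iota>H$, then $f=0$. This proves (b).

Suppose $\ell+\iota=H$. Then $f(\omega)\ne0$ exactly when $\tau_\omega=H$ and $x\in P'_H$, and all nonzero values in all blocks have the same sign. At most $\bar\lambda^j$ walks with all delays one end at any node, and the sizes $|Y|$ sum to at most $\Delta^h$. So (12) proves (c).

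Now let $u\in S$ and let $uv$ be fast. At least $\lambda^{3d-1}$ blocks are reached by fast walks, each has $|Y^f|\ge\lambda^{2d}$, and at least $\lambda^j$ fast walks of length $j$ end at any node. For $\ell=H$, the fast version of (12) gives at least $\lambda^{H-1}|P_H|/n$ nonzero terms, up to the allowed error. This is the first bound in (d).

For $\ell=H-1$, the same count gives at least $\lambda^{H-2}|P_{H-1}\setminus P_H|/n$ terms equal to $-1$. A positive term is possible only if $t\le K$ and $x\in P'_H$. By (12), there are at most $\Delta^H|P_H|/n$ such terms, up to the allowed error. This is the second bound in (d). ∎

## D Multiplicity of Short Walks

**Lemma 2.** *Under the assumptions of Theorem 4, whp $N_\ell(x,y)\le\kappa^{O(1)}$ for all nodes $x,y$ and all $\ell\le F$.*

*Proof.* The *rank* of a connected graph is its number of edges minus its number of nodes plus one. A connected graph of rank at least $J\ge2$ contains a connected subgraph of rank $J$ and minimum degree at least two. Such a subgraph is a subdivision of a multigraph with at most $3J$ edges. So the expected number of them in $G$ with $i$ edges is $O_J(i^{3J})\,\mu^in^{1-J}$.

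Since $\mu^F\le n^{1-\varepsilon/2}$, whp both of the following hold, with $J=\lceil6/\varepsilon\rceil$.

- No connected subgraph with at most $3\kappa/4$ edges has rank at least $2$.
- No connected subgraph with at most $(J+1)F$ edges has rank at least $J$.

In a graph with at most one cycle, at most two walks have given ends and a given length. By the first property, the same is true in $G$ for lengths at most $\kappa/4$, since any three such walks would lie in a graph with at most one cycle.

Build the union of all walks of length $\ell$ from $x$ to $y$ by repeatedly adding a walk that has a new edge. Each addition after the first raises the rank, because a non-backtracking walk cannot enter a pendant tree and return. By the second property, at most $J$ walks are added. So the union has at most $J(F+1)$ nodes.

Cut a walk of length $\ell\le2\kappa$ into at most nine pieces of length at most $\kappa/4$. There are at most $J(F+1)$ choices for the end of each piece, and at most two choices for a piece with given ends. Hence $N_\ell(x,y)\le(2J(F+1))^9$. ∎
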